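# Near-linear time for general matching in moderately dense graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Las Vegas algorithm for maximum-cardinality matching in general graphs. With $H=n+m+2$, its expected time is $H\log^{O(1)}H+n^{3/2+o(1)}$, and $n$ in the second term can be replaced by the matching number. For $m\ge n^{3/2+\varepsilon}$ the time is near-linear, whereas the best earlier bound was $H\exp O((\log H)^{4/5}(\log\log H)^{1/5})$. There is no improvement for sparse graphs with large matchings. The algorithm solves a sparse subgraph exactly and samples the edges that escape its odd components. A ledger shows that the edges inside these components can be set aside and are seldom recalled.

## 1 Introduction

A maximum matching of a subgraph comes with a family of odd sets that certifies it. Any larger matching of the whole graph must use an edge that escapes this certificate. Such edges can be found by sampling, provided that the samples are not wasted on edges inside the odd sets.

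Write $\mathcal E(x)=\exp O\big((\log(x+2))^{4/5}(\log\log(x+4))^{1/5}\big)$, and let $\nu$ denote the maximum matching size.

**Theorem 1.1** (Dense matching)**.** *Let $H=n+m+2$ for an undirected graph with $n$ vertices and $m$ edges. A Las Vegas algorithm finds a maximum-cardinality matching in expected time*

$$H\log^{O(1)}H+\nu^{3/2}\mathcal E(\nu).\tag{1}$$

*For every fixed $\varepsilon>0$ this is $H\log^{O(1)}H$ when $m\ge\nu^{3/2+\varepsilon}$, and in particular when $m\ge n^{3/2+\varepsilon}$.*

Liu [8, Theorem 1.1] solves matching and minimum-cost flow in deterministic time $H\mathcal E(H)$. In the stated range, Theorem 1.1 replaces the factor $\mathcal E(H)$ for matching by a polylogarithm. It requires randomization, and it gives nothing new for flow or for graphs with $m\le\nu^{3/2}$.

The algorithm works in phases, each with a guess $K$ for the distance from optimum (Section 2). An edge inside an odd set leaves the sampler after both its ends have been paid for along routes of low congestion. The main lemma shows that a phase cancels at most $n$ payments before it makes its promised gain (Section 3). Section 4 describes the sampler. For large $K$ a phase takes $O(n\log n/K)$ rounds (Section 5), and for small $K$ it takes $O(K)$ rounds (Section 6). A round costs $n^{1+o(1)}$, apart from sampler work that is near-linear over the whole phase. Section 7 replaces $n$ by $\nu$.

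Table 1: Running times for maximum-cardinality matching.

| Source | Graphs | Time | Type |
|---|---|---|---|
| Micali and Vazirani [10] | general | $O(H\sqrt n)$ | deterministic |
| Li, Li and Zhang [6] | general | $n^{2+o(1)}$ | randomized |
| OpenAI [11] | general | $H^{1+o(1)}$ | randomized |
| Liu [8] | general | $H\mathcal E(H)$ | deterministic |
| Wice [15] | bipartite | $H\log^{O(1)}H$ | Las Vegas |
| Theorem 1.1 | general | $H\log^{O(1)}H+\nu^{3/2+o(1)}$ | Las Vegas |

**Prior work.** Van den Brand et al. [3] obtained near-linear time for bipartite graphs with $m\ge n^{3/2}$, and Wice [15] removed the density condition. The closest work for general graphs is that of Li, Li and Zhang [6], which builds on Li [7]. We take from it the charges of a barrier, the random updates of edge slacks, their supermartingale analysis, and the use of expanders to draw edges. The function $h$ of Section 3 and the idea of a ledger with debt come from OpenAI [11]. The tolls of Section 6 are the exponential lengths of online routing [1], applied through a region-growing rule.

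The new steps are a ledger inequality for arbitrary changes of the Gallai–Edmonds decomposition, its use to keep internal edges out of the sampler, and the two ways of choosing barriers all of whose odd sets are paid for.

The model is a word RAM with logarithmic words and fair random bits. The notation $\widetilde O$ hides powers of $\log H$.

## 2 Phases and barriers

**Proposition 2.1** (Sparse solver [8, Theorem 1.1 and Section 4.4])**.** *In a graph with $s$ vertices and edges in total, a maximum matching can be found deterministically in time $s\mathcal E(s)$. The same bound holds for an integral maximum flow and a minimum cut with polynomially bounded integer capacities.*

For an $n$-vertex graph $J$, let $D$ be the set of vertices exposed by some maximum matching. Call the components of $J[D]$ the *cells* of $J$, and call the neighbors of $D$ outside $D$ its *rows*.

**Proposition 2.2** (Gallai–Edmonds structure [5, 9, 14])**.**

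*(a) Every cell is factor-critical, and hence odd. The number of cells minus the number of rows is $n-2\nu(J)$. Every maximum matching is perfect on the vertices outside the cells and rows.*

*(b) The rows can be assigned to distinct adjacent cells. Any such assignment extends to a maximum matching that exposes a prescribed vertex in each unassigned cell.*

*(c) Given a maximum matching, Edmonds' search finds the cells as its outer blossoms and the rows as its inner vertices. It makes $O(n)$ growing and shrinking steps, each caused by one edge. It can be resumed after edge insertions until it finds an augmenting path, in total time $\widetilde O(n+|E(J)|)$.*

**Balancing degrees.** Remove loops, parallel copies and isolated vertices, and put $d=\lceil m/n\rceil$. We use the odd paths of [8, Lemma 3.1] with up to $d$ edges per port. Replace $v$ by a path on $2p_v-1$ vertices, where $p_v=\lceil\deg(v)/d\rceil$, and attach at most $d$ of its edges to each odd position. The new graph is simple, has at most $5n$ vertices, and has degree at most $d+2$.

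An original matching extends by $p_v-1$ edges on each path. Conversely, a matching with $s\ge1$ original edges at the path of $v$ has at most $p_v-s$ edges on that path. Deleting $s-1$ of these original edges at every $v$ leaves an original matching and loses at most $\sum_v(p_v-1)$ edges in all, counting the path edges. Maximum matchings therefore decode to maximum matchings.

From now on $G$ is simple, has $n$ vertices and has maximum degree $\Delta$, where $n\Delta=O(H)$. We may assume that $n$ exceeds a large constant. Put $\Lambda=2\lceil\log_2n\rceil+27$.

**Proposition 2.3** (Phase)**.** *Given a matching $M_0$ and an integer target $1\le K\le n$, a phase runs in time $\widetilde O(n\Delta)+n^{3/2}\mathcal E(n)$ and returns a matching no smaller than $M_0$. If $\nu(G)-|M_0|\ge K$, then with probability at least $1/2$ it gains at least $g=\lceil K/(8\Lambda)\rceil$ edges.*

**Descending targets.** Let $K$ run through the powers of two from at most $n$ down to $1$, with $c\log n$ phases at each value for a large constant $c$. If the gap is below $2K$ on entry, then $8\Lambda$ successful phases bring it below $K$. By a Chernoff bound this fails with probability at most $1/n$. Test the final matching by one Edmonds search on $G$, and repeat the sweep if it is not maximum. The expected number of sweeps is constant. Thus Proposition 2.3 gives (1) with $n$ in place of $\nu$.

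Sections 3–6 prove the proposition. A phase that exceeds its time bound is stopped and returns $M_0$. In the analysis we assume that the gap is at least $K$, and we fix a maximum matching $M^*$ of $G$.

**Charges.** A *barrier* is a family $\mathcal O$ of disjoint odd sets together with a vertex set $R$ disjoint from them. Put $\sigma=-1$ on the sets of $\mathcal O$, $\sigma=1$ on $R$, and $\sigma=0$ elsewhere. Write $\psi(vw)=\sigma(v)+\sigma(w)$. The *charge* $\chi(e)$ is zero if $e$ lies inside one set of $\mathcal O$, and is $\psi(e)$ otherwise.

Thus $\chi(e)$ is the number of ends of $e$ in $R$ minus the number of sets of $\mathcal O$ that $e$ leaves. Every odd set contains an exposed vertex or is left by an edge of $M^*$. Hence

$$\chi(M^*)\le|R|-|\mathcal O|+n-2\nu(G).\tag{2}$$

## 3 Paying for cells

A phase keeps a spanning subgraph $J$ of $G$, initially $M_0$. Its gain is $k=\nu(J)-|M_0|$. As soon as added edges raise the gain to $g$, the phase returns a maximum matching of the enlarged subgraph. We may therefore assume $k<K/(8\Lambda)$. With $b=\lceil n/K\rceil$ and $B=\Lambda b$, this gives

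$$4kB\le n,\qquad 5k\le K/4.\tag{3}$$

### 3.1 The ledger

Create a *root* for each vertex exposed by $M_0$. A *gate* is a root or a row of $J$. A gate may have a *head*, which is a vertex in a cell. The head of a row is one of its neighbors in $J$. Initially there are no rows, and the head of each root is its exposed vertex.

Each gate $a$ has a counter $u(a)$, initially zero. An edge $av$ of $J$ from a row to a cell carries an integer amount $y(a,v)\ge0$. Some vertices in cells are marked as *paid*. A gate with a head contributes $B-u(a)$ to the cell of that head.

Let $\operatorname{load}(C)$ be the sum of these contributions to $C$, the amounts on edges entering $C$, and the number of paid vertices in $C$. For a row $a$, let $\operatorname{out}(a)$ be its contribution plus the amounts on its edges. We always have $\operatorname{out}(a)\le B$. Define

$$\operatorname{debt}=\sum_{\text{cells }C}(\operatorname{load}(C)-B)_++\sum_{\text{rows }a}(B-\operatorname{out}(a)).$$

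The initial debt is zero.

A *route* is a sequence of distinct gates $a_0,\dots,a_j$, all with heads, such that $a_0$ is a root and each later $a_i$ is a row with a $J$-neighbor $v_i$ in the cell of the head of $a_{i-1}$. It ends in the cell of the head of $a_j$. A *payment* along the route marks one unpaid vertex of that cell and adds one to every $u(a_i)$ and every $y(a_i,v_i)$. It changes no load and no value $\operatorname{out}(a)$, so it preserves the debt. Sections 5 and 6 will keep all counters at most $B$.

### 3.2 Adding edges

For a set $X$ of cells, let $A(X)$ be the set of rows whose adjacent cells all belong to $X$. Put $h(X)=|X|-|A(X)|$. To *extend* $J$ to a graph $J'\supseteq J$, proceed as follows.

1. Let $X_0$ consist of the cells of $J$ that are not contained in a cell of $J'$. Choose $X\supseteq X_0$ minimizing $h(X)$, with $X=\emptyset$ if $X_0=\emptyset$. The cells outside $X$ and the rows outside $A(X)$ are *kept*. Let $U$ be the set of vertices that are neither kept rows nor in kept cells.
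2. Cancel the payments in $X$, and erase the heads and amounts that point into $X$. Discard the gates of $A(X)$ and the kept rows that lie in cells of $J'$, together with their data.
3. Take a maximum matching $N$ of $J[U]$. Each row of $J'$ in $U$ becomes a *fresh* gate with counter zero and no amounts. If its $N$-mate lies in a cell of $J'$, that mate is its head. Otherwise it has no head.

A kept row is adjacent to a kept cell, so in $J'$ it is a row or lies in a cell. Every row of $J'$ is kept or fresh. Choosing $X$ is one minimum-cut computation. Hence an extension takes time $n\mathcal E(n)$ when $J'$ has $\widetilde O(n)$ edges.

**Lemma 3.1** (Extension)**.** *Let $\kappa=\nu(J')-\nu(J)$, and suppose that all counters are at most $B$. Let $\pi$ be the number of cancelled payments plus the contributions of roots to $X$. The extension increases the debt by at most $4\kappa B-\pi$. Moreover, at most $\kappa$ cells of $J'$ are unions of two or more kept cells.*

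*Proof.* We first show that $h(X)\le2\kappa$. By König's theorem, a largest assignment of rows to distinct cells outside $X_0$ misses

$$\max_{Y\supseteq X_0}\big(|A(Y)|-|Y\setminus X_0|\big)=|X_0|-h(X)$$

rows. Complete it by augmenting paths to an assignment of all rows. This leaves at least $h(X)$ cells of $X_0$ unassigned. Each contains a vertex outside the cells of $J'$. By Proposition 2.2(b), some maximum matching of $J$ exposes $h(X)$ such vertices. After $\kappa$ augmentations in $J'$ they must all be covered, which proves the bound.

Any assignment sends $A(X)$ into $X$, so $N$ exposes at most $h(X)$ vertices of $U$. Minimality of $h(X)$ also gives Hall's condition for assigning the kept rows to distinct kept cells.

Now delete $X$ and $A(X)$ from the ledger. Let $w$ be the total that kept rows contributed to $X$, including their amounts $y$. Then

$$w+\pi=\sum_{C\in X}\operatorname{load}(C)-\sum_{a\in A(X)}\operatorname{out}(a).$$

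The right side is at most $Bh(X)$ plus the debt terms of $X$ and $A(X)$. The deletion removes those terms and adds $w$ to the terms of the kept rows. It therefore increases the debt by at most $Bh(X)-\pi\le2\kappa B-\pi$.

Next consider a cell $C$ of $J'$. Suppose it contains $s_C$ kept cells, $r_C$ kept rows, the heads of $f_C$ fresh gates, and $z_C$ vertices of $U$ exposed by $N$. Every kept cell adjacent to a kept row in $C$ lies in $C$. Hall's condition thus gives $s_C\ge r_C$. An edge of $N$ leaving $C$ ends at a fresh gate with its head in $C$. Consequently

$$|C|\equiv s_C+r_C+f_C+z_C\pmod2.$$

Since $|C|$ is odd, the integer $t_C=s_C-r_C+f_C+z_C-1$ is even and nonnegative.

The new load of $C$ is the total load of its kept cells, minus the values $\operatorname{out}(a)$ of its kept rows, plus $Bf_C$. Its debt term is therefore at most $Bt_C$ plus the debt terms of those cells and rows. Each of the $f_0$ fresh gates without a head adds $B$. Finally,

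$$\begin{aligned}f_0+\sum_Ct_C&\le(\#\text{kept cells}-\#\text{kept rows})+h(X)-(\#\text{cells of }J'-\#\text{rows of }J')\\&=(n-2\nu(J))-(n-2\nu(J'))=2\kappa.\end{aligned}$$

This second step adds at most $2\kappa B$ to the debt. A union of two or more kept cells has $t_C\ge2$, which gives the last assertion. □

**Corollary 3.2.** *While all counters stay at most $B$, a phase cancels at most $n$ payments and makes at most $2n$. At all times*

$$\#\{\text{gates without a head}\}+\sum_C\big(\#\{\text{gates with head in }C\}-1\big)_+\le4k.\tag{4}$$

*Proof.* The debt is nonnegative, so at most $4kB\le n$ payments are cancelled. At most $n$ are in force.

The choice of heads does not depend on the counters, amounts or payments. We can therefore also apply Lemma 3.1 to the ledger with $B=1$ in which nothing is ever paid. There $\pi$ counts the roots that lose their heads. The debt plus the number of these roots is the left side of (4). □

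**Lemma 3.3** (Open cells)**.** *Let $W$ be a set of at most $K/2$ gates. Let $\mathcal O$ be a set of cells, called open, and let $R$ be the rows adjacent to them in $J$. Suppose that every root or member of $R$ that lies outside $W$ and has a head has it in an open cell. Then no edge of $J$ has negative charge for $(\mathcal O,R)$, and $\chi(M^*)\le-K$.*

*Proof.* An edge of $J$ leaving an open cell ends in $R$, which gives the first assertion. There are $n-2|M_0|$ roots, so (4) gives

$$n-2|M_0|+|R|-K/2\le|\mathcal O|+4k.$$

By (2) and (3), $\chi(M^*)\le4k+K/2-2K\le-K$. □

### 3.3 Keeping the subgraph sparse

At the end of each round we *compress* $J$. Regard $y$ as a flow from rows to cells. Cancel undirected cycles in its support until the support is a forest. Dynamic trees [13] do this in logarithmic time per edge, and all loads and values $\operatorname{out}(a)$ are preserved.

Retain this forest, the edges from rows to their heads, a maximum matching, and the edges that cause the steps of an Edmonds search from that matching. These are $O(n)$ edges. In the retained graph the search can make the same steps and no further ones. Thus the matching number, cells, rows and debt are unchanged.

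## 4 Slack and sampling

Put $I=6\lceil\log_2n\rceil$. Each edge of $G$ has a *slack* $x_e$ on the ladder

$$-I,\ \dots,\ -1,\ 0,\ 1,\ 2,\ 4,\ \dots,\ 2^I,$$

starting at $1$. From $x$, a step up has length $\operatorname{up}(x)=\max(1,x)$ and a step down has length $\operatorname{down}(x)=\max(1,x/2)$. A step down from $-I$ leaves the slack unchanged. An edge that reaches $2^I$ is *retired* and is never sampled again. The analysis follows the nonnegative quantity

$$\Xi=\sum_{e\in M^*}(x_e+I),\qquad\text{initially at most }n(I+1)/2.$$

An edge that is not retired is *awake* or *asleep*. Initially all edges are awake. An edge may be put to sleep when its ends are paid and lie in one cell. It wakes with its old slack when either payment is cancelled. Until then its ends remain in a common cell. By Corollary 3.2 there are at most $n\Delta$ wakings, so edges fall asleep $O(n\Delta)$ times.

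A graph is a *$\phi$-expander* if every vertex set $S$ with at most half of the total volume is left by at least $\phi\operatorname{vol}(S)$ edges. Here volume is the sum of degrees.

**Proposition 4.1** (Expander pieces [2, 12])**.** *There is $\phi\ge\log^{-O(1)}n$ with the following property. Under polynomially many adaptive edge insertions and deletions on $O(n)$ vertices, one can maintain an explicit partition of the edges into pieces in amortized polylogarithmic time. Every vertex lies in $O(\log n)$ pieces. With probability at least $1-n^{-2}$, all pieces are $\phi$-expanders at all times.*

The structure has $O(\log n)$ levels of vertex-disjoint pieces, which gives the bound at each vertex. It rebuilds the levels by a binary counter and handles deletions by pruning.

Give each vertex a left and a right copy. Represent an awake edge $vw$ with $v<w$ by an edge from the left copy of $v$ to the right copy of $w$. Apply Proposition 4.1 separately to each slack value. The analysis of a phase stops if a piece fails to be an expander, an event of probability $o(1)$.

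Given $\sigma$, label the left copy of $v$ by $\sigma(v)$ and its right copy by $-\sigma(v)$. Then $\psi(e)$ is the left label of $e$ minus its right label. In each piece choose a label of largest volume, and let the *minority* $Z$ be the set of vertices with other labels. Each of the other labels has at most half of the volume. Hence

$$\text{at least }\phi\operatorname{vol}(Z)\text{ edge ends in }Z\text{ belong to edges with }\psi\ne0.\tag{5}$$

Every edge with $\psi\ne0$ has an end in $Z$.

**Lemma 4.2** (One sample for all barriers)**.** *In time $\widetilde O(n)$ one can draw a set $S$ of awake edges that has the following property with probability $1-O(n^{-10})$. For every $\sigma$ with $\psi\ge0$ on $S$, each piece has at least $19$ times as many edges with $\psi>0$ as edges with $\psi<0$.*

*Proof.* Put $\delta=\phi/(40I)$. In each piece, every vertex draws $q=\lceil40\delta^{-1}\ln n\rceil$ independent uniform incident edges.

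Fix a piece and an integer $j\ge0$. Let $E_j$ consist of the edges whose smaller end degree lies in $[2^j,2^{j+1})$. Fix a reference label and a labeling of the vertices of degree at least $2^j$ in which $z$ vertices differ from the reference. This determines the number $n_j$ of edges in $E_j$ with $\psi<0$. If $z=0$, then $n_j=0$.

If $n_j>\delta2^jz$, the draws at the ends of smaller degree miss all these edges with probability at most

$$\exp(-qn_j/2^{j+1})\le n^{-20z}.$$

There are at most $3(4n)^z$ choices of reference and labeling. Take a union bound over these choices, $z$, $j$ and the pieces.

Outside the exceptional event, suppose $\psi\ge0$ on $S$, and use the label of largest volume as the reference. Then $n_j\le\delta2^jz\le\delta\operatorname{vol}(Z)$ for each of at most $I$ values of $j$. So at most $\phi\operatorname{vol}(Z)/40$ edges have $\psi<0$. By (5), at least $\phi\operatorname{vol}(Z)/2$ have $\psi\ne0$. □

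Define the *rate* of an awake edge to be $\psi(e)/\operatorname{up}(x_e)$ if $\psi(e)\ge0$, and $|\psi(e)|/\operatorname{down}(x_e)$ otherwise.

**Lemma 4.3** (Single draws)**.** *One can change $\sigma$ at a vertex in time $\widetilde O(1)$. In expected time $\widetilde O(1)$ one can draw an awake edge with probability proportional to its rate, or report that all rates vanish.*

*Proof.* For each piece and label, keep its vertices in a search tree weighted by degree. A vertex occurs in $O(\log^2n)$ such trees.

In a trial, choose a piece of slack $x$ with probability proportional to $\operatorname{vol}(Z)/\operatorname{up}(x)$, and then a uniform edge end in $Z$. If its edge $e$ has $j$ ends in $Z$, accept with probability $\operatorname{rate}(e)\operatorname{up}(x)/(4j)$. This number is at most $1$, and is at least $1/8$ when $\psi(e)\ne0$. The accepted edge has the required distribution. By (5), a trial accepts with probability at least $\phi/8$. All rates vanish exactly when all minorities are empty. □

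## 5 Large targets

Suppose $K>\sqrt n$. At the start of a round, no awake edge has two paid ends in one cell. The round has five steps.

1. Draw $S$ by Lemma 4.2 and extend $J$ to $J\cup S$. Postpone all wakings until step 5. Call a cell *settled* if it is a single kept cell and all its vertices are paid.
2. Find a largest family of gate-disjoint routes that end in unsettled cells. This is a maximum flow with unit capacities on the gates.
3. If there are more than $K/2$ routes, make one payment in each of their end cells that has an unpaid vertex, using one of the routes ending there.
4. Otherwise take a set $W$ of at most $K/2$ gates that meets every route to an unsettled cell. Open the end cells of all routes that avoid $W$. Move each awake edge of positive charge up with probability $\chi(e)/(2\operatorname{up}(x_e))$. Move each awake edge of negative charge down with probability $|\chi(e)|/(2\operatorname{down}(x_e))$.
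5. Perform the wakings, put to sleep every awake edge with two paid ends in one cell, and compress $J$.

Abandon the phase if a slack reaches $-I$, or after $T=\lceil8n(I+1)/K\rceil$ executions of step 4.

**Payment rounds.** By (4), the routes of step 3 end in more than $K/2-4k$ distinct cells. An unsettled cell with no unpaid vertex is a union of two or more kept cells, and Lemma 3.1 allows at most $k$ of these. By (3), step 3 makes more than $K/4$ payments.

While the counters are at most $B$, Corollary 3.2 therefore permits at most $8b$ executions of step 3. Each raises a counter by at most one. Since $8b+1\le B$, induction shows that the counters never exceed $B$. The phase has at most $T+8b+1=O(n\log n/K)$ rounds.

**Progress.** Stop the analysis if a sample lacks the property of Lemma 4.2 or if an edge of $M^*$ retires. The first event has probability $o(1)$.

In step 4 all open cells are settled, and Lemma 3.3 applies. No awake edge lies inside a settled cell, so $\chi=\psi$ on the awake edges. A sleeping edge lay inside one cell at the start of the round. Either that cell is now open or neither end lies in an open cell. In both cases the edge has nonnegative charge. The awake edges of $M^*$ thus have total charge at most $-K$.

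The expected change of an awake slack is $\chi(e)/2$. Hence step 4 decreases $\Xi$ by at least $K/2$ in conditional expectation. By optional stopping, its expected number of executions is at most $n(I+1)/K$. That number reaches $T$ with probability at most $1/8$. The probability that an edge of $M^*$ retires is at most $n(I+1)/2^{I+1}=o(1)$.

**The bottom of the ladder.** Since $S\subseteq J$ during step 4, Lemma 3.3 gives $\psi\ge0$ on $S$. So each piece has at least $19$ positive edges for every negative one. At slack $x$, a positive edge moves with probability at least $1/(2\operatorname{up}(x))$. A negative edge moves with probability at most $2/\operatorname{up}(x)$.

Let $\alpha_x$ and $\beta_x$ be the expected total numbers of moves down and up from $x$. We have shown that $\alpha_x\le\beta_x/4$. An edge makes at most $I$ more moves up than down, so

$$\sum_x\beta_x\le I|E(G)|+\sum_x\alpha_x,\qquad\text{and hence}\qquad\sum_x(\alpha_x+\beta_x)=O(In\Delta).\tag{6}$$

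For $x\le0$, every move up from $x$ follows a distinct move down from $x+1$. Thus $\alpha_x\le\beta_x/4\le\alpha_{x+1}/4$. The probability that some edge reaches $-I$ is at most

$$\alpha_{1-I}\le4^{-I}\alpha_1=o(1).$$

**Cost.** Sampling, extension, the flow, the minorities and compression take time $n\mathcal E(n)$ per round.

The argument uses only the marginal probabilities in step 4. To realize them, select a piece of slack $x$ with probability $1/\operatorname{down}(x)$ and scan the edges at its minority. Move a scanned negative edge with probability $|\chi(e)|/2$. Move a scanned positive edge with probability $\chi(e)\operatorname{down}(x)/(2\operatorname{up}(x))$. By (5), the expected scanning work is $O(1/\phi)$ times the expected number of moves. By (6), it totals $\widetilde O(n\Delta)$.

To find the new sleeping edges, scan the adjacency list of each newly paid vertex. In every cell, also scan the paid vertices of all its kept cells except one with the most paid vertices. Each scan of the second kind at least doubles the number of paid vertices sharing a cell with the scanned vertex. That number cannot fall until its payment is cancelled. A payment therefore causes $O(\log n)$ scans, and Corollary 3.2 bounds their total cost by $O(n\Delta\log n)$.

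The expected time is $\widetilde O(n\Delta)+(n^2/K)\mathcal E(n)$. By Markov's inequality, a cap of eight times this bound is exceeded with probability at most $1/8$. The total failure probability is at most $1/4+o(1)$. This proves Proposition 2.3 for $K>\sqrt n$.

## 6 Small targets

Suppose $K\le\sqrt n$. A round now inserts edges one at a time and makes up to $b$ payments. Its routes may overlap, so we control the counters by tolls.

### 6.1 A search with tolls

At the start of a round, run Edmonds' search on $J$ from a maximum matching $M$. Resume it after each insertion. Until an augmenting path appears, $M$ remains maximum and every old cell lies in a current cell. Extension to the current graph then has $X=\emptyset$, and we take $N$ to be the restriction of $M$ to $U$. Thus a fresh row has its $M$-mate as its head.

Give each gate the *toll* $\ell(a)=2^{\lfloor u(a)/b\rfloor}$, fixed for the round. A fresh gate has toll $1$. Start a clock at zero, with no cell open and all roots *reached*. Apply these rules.

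- A gate reached at time $\theta$ *waits* until time $\theta+\ell(a)$. It is then *released* and opens the cell of its head, if it has one.
- A row adjacent in $J$ to an open cell becomes reached, if it was not reached before.
- A cell that contains an earlier open cell is open. A row absorbed into a cell ceases to be a gate.
- The clock advances to the next release only while more than $K/2$ gates wait.

When no rule applies, Lemma 3.3 holds with $W$ equal to the set of waiting gates. Each vertex changes its value of $\sigma$ at most twice in the round.

**Lemma 6.1** (Short routes)**.** *Let $L$ be the total toll of the gates that have existed in the round. Every open cell is the end of a route of total toll at most $2L/K$. The routes can be represented by one forest on these gates.*

*Proof.* Each gate waits for at most its toll, and more than $K/2$ wait whenever the clock advances. The clock therefore never exceeds $2L/K$.

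When a vertex first lies in an open cell, let it store a released gate whose head is in that cell. After a merge, this gate can be copied from a vertex of the earlier open part. When a row is reached through a neighbor $v$, make the gate stored at $v$ its parent. A parent is released by the time its child is reached. The waiting intervals on a forest path are therefore disjoint, and a path of released gates has total toll at most $2L/K$.

Such a path may contain a row that has since been absorbed. That row, its head and the neighbor through which it was reached now lie in one cell. Omitting all absorbed rows leaves a route. □

### 6.2 The round

Repeat the following steps.

1. Apply the rules above until none applies. Mark the unpaid vertices of open cells as paid, one at a time. End the round when its $b$th vertex is marked.
2. Draw an edge $e$ by Lemma 4.3. If all rates vanish, abandon the phase.
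3. If $e$ lies inside an open cell, put it to sleep. If $\chi(e)>0$, move it up. If $\chi(e)<0$, move it down, insert it into $J$, and resume Edmonds' search. End the round if an augmenting path appears.

At the end, extend the starting graph of the round to the current graph without the augmenting edge. Enter the payments for the marked vertices along the routes of Lemma 6.1. Subtree sums give all increments in time $O(n)$. Then extend by the augmenting edge, if there is one, and compress.

**Lemma 6.2** (Congestion)**.** *All counters stay at most $B$, and at most $3K$ rounds are completed.*

*Proof.* Let $\Psi=\sum_a2^{u(a)/b}$, summed over the gates at the start of a round. Initially $\Psi\le n$. The search creates at most $n$ fresh gates, so $L\le\Psi+n$.

A counter rises by some $i\le b$ in the round. Since $2^{i/b}\le1+i/b$, its term rises by at most $2\ell(a)i/b$. There are at most $b$ payments, so by Lemma 6.1 the total rise is at most $4L/K$. The last extension creates at most $n$ more gates. The next value of $\Psi$ is therefore at most

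$$(1+4/K)(\Psi+2n).$$

Throughout the first $4K$ rounds, every term is at most $e^{16}(n+8nK)\le2^{27}n^2$. All counters are then at most $b\Lambda=B$.

As long as this holds, Corollary 3.2 allows at most $2n/b\le2K$ rounds with $b$ payments. At most $g\le K$ rounds end in an augmentation. So the phase ends within its first $4K$ rounds, having completed at most $3K$. □

**Number of draws.** A negative edge that does not end the round either brings a new vertex into the barrier or merges two open cells. Vertices never leave the barrier during a round, and at most $n$ cells are opened by releases. Hence a round has at most $2n+1$ negative draws.

The number of moves up is at most $I|E(G)|$ plus the number of moves down. Edges fall asleep $O(n\Delta)$ times. The whole phase therefore has

$$O(In\Delta+nK)=O(n^2\log n)\tag{7}$$

draws.

**Progress.** Suppose that no edge of $M^*$ has retired. Sleeping edges lie inside cells and have charge zero. By Lemma 3.3, the awake edges of $M^*$ have negative total charge. In particular, some rate is positive and step 2 does not abandon the phase.

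Let $\rho$ be the total rate. One draw changes the slack of an awake edge by $\chi(e)/\rho$ in expectation, if we first allow a step from $-I$ to $-I-1$. This also holds inside an open cell, where the charge is zero and the slack does not move. Undoing a step below $-I$ adds at most one to $\Xi$. Thus a draw increases $\Xi$ by at most one in conditional expectation.

Stop at the first retirement in $M^*$ or at the end of the phase. By (7), the expected value of $\Xi$ at that time is $O(n^2\log n)$. A retirement in $M^*$ gives $\Xi\ge2^I\ge n^6$, so it has probability $o(1)$. Otherwise the phase is never abandoned, and by Lemma 6.2 it ends with gain $g$.

**Cost.** The graph $J$ has $O(n)$ edges throughout a round. Edmonds' search, the toll search and the changes of $\sigma$ take time $\widetilde O(n)$, using a heap of release times and a list of the not yet open vertices in each cell. The extensions and compression take time $n\mathcal E(n)$.

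With (7), the expected total is $\widetilde O(n\Delta)+nK\mathcal E(n)$. A cap of eight times this bound adds at most $1/8$ to the failure probability. This proves Proposition 2.3 for $K\le\sqrt n$.

## 7 Reducing to the matching number

Wice [15, Theorem 2.1 and Corollary 5.1] gives a Las Vegas algorithm for integral maximum flow with polynomially bounded data in expected time $H\log^{O(1)}H$. We use it for one crown reduction [4].

The ends of a greedy maximal matching form a vertex cover $S$ with $|S|\le2\nu$. Find a maximum matching $N$ between $S$ and the independent set $T=V\setminus S$. Delete the vertices of $T$ exposed by $N$. At most $4\nu$ vertices remain.

To see that $\nu$ is unchanged, let $T_0$ consist of the deleted vertices and all vertices of $T$ reachable from them by $N$-alternating paths between $S$ and $T$. Let $S_0$ be the neighborhood of $T_0$. Since $N$ is maximum, it matches $S_0$ into undeleted vertices of $T_0$. Any matching of the graph has at most $|S_0|$ edges meeting $S_0\cup T_0$. Replacing them by the edges of $N$ at $S_0$ gives a matching that is no smaller and avoids the deleted vertices.

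Apply Sections 2–6 to the remaining graph. This proves Theorem 1.1. □
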